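# On Nash-Stackelberg-Nash Games under Nonconvex Decision-Dependent Uncertainties: Existence Criterion and Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how strongly the uncertainty set of a Nash-Stackelberg-Nash game may depend on the leaders' decisions before the equilibrium is lost, when no convexity is imposed on the uncertainty. We assume that the followers' reaction is unique, and that for each frozen realization the leaders have a unique equilibrium, which is $\gamma$-Lipschitz in the realization. For $\ell\gamma<1$, we give necessary and sufficient conditions for every compact-valued $\ell$-Lipschitz uncertainty map to admit a weak, or a strong, equilibrium. The proof rests on a sharpening of Nadler's fixed-point theorem in Euclidean spaces. In the same regime, we determine the critical value of $\ell$ for smooth nondegenerate games with small uncertainty. It is positive exactly when the leaders' payoff gradients span the uncertainty space. In that case, sufficiently weak dependence also yields a Lipschitz stable equilibrium and a convergent best-response iteration. Otherwise, existence, stability and convergence can each fail for every $\ell>0$. In a Cournot market with $n\ge2$ leaders, the critical value is exactly $1/\sqrt n$.

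## 1. Introduction

### 1.1. Background

Zhang et al. [1] introduced Nash-Stackelberg-Nash (N-S-N) games under decision-dependent uncertainties (DDUs). Several leaders choose a profile $x$, an uncertain parameter $w$ is realized in a set $\mathcal W(x)$, and the followers react. At an equilibrium, the leaders play a Nash equilibrium against $w$, and $w$ is a Pareto-worst realization for them in $\mathcal W(x)$.

The existence theorem of [1] requires convex sets $\mathcal W(x)$ and a convexity property of the payoffs in $w$. This excludes, for instance, a finite list of contingencies whose severity depends on the leaders' investments. Without convexity, the worst realization can jump however slowly $\mathcal W$ varies. It is therefore unclear whether even a weak dependence on decisions is harmless. This paper asks: *how much decision dependence can a given game tolerate if the uncertainty sets are arbitrary compact sets?*

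### 1.2. Literature Review

Three lines of work bear on this question.

· ***Convexity.*** Existence is usually obtained from Kakutani's theorem. This is the case for robust games [2], for N-S-N games [1], and for the later model with decision-dependent chance constraints [3]. Stability results for related multi-criteria games typically concern a residual set of games; see [4] and its references.

· ***Contraction.*** When decisions shift a probability distribution, a small Lipschitz constant gives a unique performatively stable point and convergence of repeated best responses, under strong convexity or monotonicity [5, 6]. There the uncertainty responds through a single-valued Lipschitz map. For set-valued contractions, Nadler [7] proved that fixed points exist, and Lim [8] bounded their displacement under perturbations. In our setting these results give a realization that is compatible with the leaders' response to it. They do not make it Pareto-worst.

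· ***Order.*** An acyclic relation with open lower sections has a maximal element on every compact set [9, 10]. The cone method of Bishop and Phelps [11] gives efficient points of nonconvex sets, whose stability is studied in [12]. Ekeland's principle gives solutions of nonconvex vector equilibrium problems under a triangle inequality [13]. These results optimize over a set that does not depend on the solution.

To our knowledge, the tolerable amount of decision dependence has not been determined for the equilibrium of [1].

### 1.3. Contribution and Organization

We assume throughout that the followers' reaction is unique and that the leaders' equilibrium for frozen $w$ is unique and $\gamma$-Lipschitz in $w$. Let $\ell$ be a Lipschitz constant of $\mathcal W$.

(i) For $\ell\gamma\le1$, we locate the compatible realizations as precisely as if $\mathcal W$ had an $\ell$-Lipschitz selection through each point of its graph, although it may have no continuous selection (Theorem 1).

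(ii) For $\ell\gamma<1$, we characterize the games in which all compact-valued $\ell$-Lipschitz maps admit a weak, or a strong, equilibrium. For weak equilibria it suffices to test maps with finitely many scenarios (Theorem 2).

(iii) Under a cone condition on the payoffs, we give explicit bounds on $\ell\gamma$ for existence, Lipschitz stability and convergence (Theorem 3). For smooth nondegenerate games with small uncertainty, we find the exact existence threshold within the contraction regime, and show that it is positive if and only if a rank condition holds (Theorem 4).

Section 2 contains preliminaries and Section 3 the model. Section 4 states and proves the results. Section 5 treats a Cournot market, and Section 6 concludes. Three lemmas are proved in the Appendix.

## 2. Notations and Preliminaries

### 2.1. Notations

All norms $|\cdot|$ are Euclidean, $\mathbb S$ is the unit sphere, and $d_H$ is the Hausdorff distance. For vectors, $a\le b$ and $a<b$ are meant componentwise, and $a\lneq b$ means $a\le b$ and $a\ne b$. We write $t_+=\max\{t,0\}$, and $\mathbf 1$ is the all-ones vector.

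### 2.2. A Key Lemma

**Lemma 1.** Let $|e|=1$, $0\le q<\beta\le1$ and $h\neq0$. If $\langle e,c\rangle\le-\beta|c|$ and $|h-c|\le q|h|$, then
$$\langle e,h\rangle\le-\eta|h|,\qquad \eta\triangleq\sin(\arcsin\beta-\arcsin q)>0 .$$

*Proof.* Since $q<1$, we have $c\ne0$. The angle between $h$ and $c$ is at most $\arcsin q$. The angle between $c$ and $-e$ is at most $\pi/2-\arcsin\beta$. Add the two angles. ∎

## 3. N-S-N Game under Nonconvex DDUs and Its Equilibrium

### 3.1. Game Model

There are $n$ leaders, with joint strategy $x\in X=X_1\times\dots\times X_n$. Leader $i$ has feasible set $\mathcal X_i(x_{-i})\subseteq X_i$ and maximizes $f_i(x,y,w)$. Here $w\in W\subset\mathbb R^d$ is the uncertain parameter, and $y\in\mathcal G(x,w)$ is the followers' equilibrium.

**Assumption 1.**

(a) $X$ and $W$ are non-empty compact convex subsets of Euclidean spaces.

(b) $\mathcal G$ is single-valued, and the reduced payoffs $F_i(x,w)\triangleq f_i(x,\mathcal G(x,w),w)$ are continuous.

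(c) For each frozen $w\in W$, the leaders' game with payoffs $F_i(\cdot,w)$ has a unique generalized Nash equilibrium $\xi(w)$. The map $\xi:W\to X$ is $\gamma$-Lipschitz.

Single-valued $\mathcal G$ is Case 1 of [1, Section 3.2]. Part (c) holds, for example, if $\mathcal X_i\equiv X_i$, the frozen games are uniformly strongly monotone, and the payoff gradients are Lipschitz in $w$. The set $W$ is only an ambient range. We write $F=(F_1,\dots,F_n)$ and fix $\ell>0$.

**Definition 1.** An *$\ell$-map* is a map $\mathcal W:X\rightrightarrows W$ with non-empty compact values such that
$$d_H(\mathcal W(x),\mathcal W(x'))\le\ell|x-x'|\qquad\forall x,x'\in X.$$
It has *$k$ scenarios* if $\mathcal W(x)=\{\omega_1(x),\dots,\omega_k(x)\}$ for some $\ell$-Lipschitz functions $\omega_j:X\to W$.

### 3.2. Equilibrium

A realization $u$ is *consistent* if $u\in\mathcal W(\xi(u))$. The consistent realizations form a compact set $\Phi(\mathcal W)$. We say that $v$ *undercuts* $u$ if
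$$F(\xi(u),v)\lneq F(\xi(u),u),$$
and that it *strictly undercuts* $u$ if the inequality is strict in every component.

**Definition 2.** A point $u\in\Phi(\mathcal W)$ is a *weak equilibrium* if no $v\in\mathcal W(\xi(u))$ strictly undercuts it. It is a *strong equilibrium* if no such $v$ undercuts it.

Under Assumption 1 this is [1, Definition 2], with $u$ standing for the outcome $w^*=u$, $x^*=\xi(u)$, $y^*=\mathcal G(x^*,w^*)$.

**Definition 3.** Let $D(\mathcal W,\mathcal W')\triangleq\max_x d_H(\mathcal W(x),\mathcal W'(x))$, and let $u$ be an equilibrium of an $\ell$-map $\mathcal W$.

(a) $u$ is *stable* if, for each $\delta>0$, every $\ell$-map sufficiently $D$-close to $\mathcal W$ has a weak equilibrium within $\delta$ of $u$.

(b) $u$ is *Lipschitz stable*, with constant $L$, if every $\ell$-map $\mathcal W'$ has a strong equilibrium within $L\,D(\mathcal W,\mathcal W')$ of $u$.

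A *best-response sequence* is a sequence $(w^k)$ in $W$ such that, with $x^k=\xi(w^k)$, each $w^{k+1}$ is a weak Pareto minimizer of $F(x^k,\cdot)$ on $\mathcal W(x^k)$.

The next notion depends on the game and on $\ell$, but on no particular $\mathcal W$. Put
$$\mathcal B(z,x)\triangleq\{v\in W:\ |v-z|\le\ell|x-\xi(z)|\}.$$

**Definition 4.** For $z,u\in W$, we say that $z$ *(strictly) threatens* $u$ if some $v\in\mathcal B(z,\xi(u))$ (strictly) undercuts $u$.

In words, a scenario that is consistent at $z$ could drift far enough to undercut $u$ when the leaders move from $\xi(z)$ to $\xi(u)$. No point threatens itself.

## 4. Existence of the Equilibrium

### 4.1. Main Results

Assumption 1 is in force throughout this section.

**Theorem 1.** Let $\ell\gamma\le1$ and let $\mathcal W$ be an $\ell$-map. Then $\Phi(\mathcal W)\neq\emptyset$ and
$$\mathcal W(x)\subseteq\bigcup_{z\in\Phi(\mathcal W)}\mathcal B(z,x)\qquad\forall x\in X. \tag{1}$$

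**Remark 1.** Let $v\in\mathcal W(x)$ and $\ell\gamma<1$. Nadler's iteration gives a consistent $z$ with $|z-v|\le\ell|\xi(v)-x|/(1-\ell\gamma)$, a bound that follows from (1) by the triangle inequality. Inclusion (1) cannot be improved, because its right side is itself an $\ell$-map with the same consistent points (see the proof of Theorem 2).

The inclusion would be immediate if $\mathcal W$ had an $\ell$-Lipschitz selection through $(x,v)$. Such selections need not exist: the $1$-Lipschitz map $re^{\mathrm i\theta}\mapsto\{\pm re^{\mathrm i\theta/2}\}$ on the unit disc has no continuous selection.

**Theorem 2.** Let $\ell\gamma<1$.

(a) The following are equivalent:

1. Every $\ell$-map has a weak equilibrium.
2. Every $\ell$-map with finitely many scenarios has a weak equilibrium.
3. There is no cycle $u_0,u_1,\dots,u_k=u_0$ in $W$ in which each $u_j$ strictly threatens $u_{j-1}$.

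A cycle of length $k$ yields an $\ell$-map with $k$ scenarios and no weak equilibrium.

(b) Every $\ell$-map has a strong equilibrium if and only if every non-empty compact $Z\subseteq W$ contains a point threatened by no point of $Z$.

The criterion becomes explicit when all changes of $w$ that benefit no leader point in roughly one direction.

**Condition 1.** There are a unit vector $e$ and $\beta\in(0,1]$ such that, for all $x\in\xi(W)$ and $u,v\in W$,
$$F(x,v)\le F(x,u)\ \Longrightarrow\ \langle e,v-u\rangle\le-\beta|v-u|.$$

For example, suppose that $d=n$ and that $F_i$ depends on $w$ only through $w_i$, in which it is strictly increasing. Then Condition 1 holds with $e=\mathbf 1/\sqrt n$ and $\beta=1/\sqrt n$.

**Theorem 3.** Let Condition 1 hold, let $\mathcal W$ be an $\ell$-map, and put $q=\ell\gamma$.

(a) If $q<\beta$, then $\mathcal W$ has a strong equilibrium that is Lipschitz stable with constant $(1+2/\eta)/(1-q)$, where $\eta$ is as in Lemma 1.

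(b) If $q<\beta/(1+\beta)$, choose $\rho$ with $q/(1-q)<\rho<\beta$. From any $w^0\in W$, the iteration
$$w^{k+1}\in\arg\min\big\{\langle e,w\rangle+\rho|w-w^k|:\ w\in\mathcal W(\xi(w^k))\big\} \tag{2}$$
produces a best-response sequence of finite length that converges to a strong equilibrium.

Section 5 shows that the strict inequality $q<\beta$ cannot be relaxed in general. For small uncertainty, we can determine the threshold game by game.

**Assumption 2.** Let $\bar w\in\operatorname{int}W$ and $\bar x=\xi(\bar w)$.

(a) $\xi$ is $C^1$ near $\bar w$, and $\partial_wF$ exists and is continuous near $(\bar x,\bar w)$. Put $J\triangleq\xi'(\bar w)$ and $A\triangleq\partial_wF(\bar x,\bar w)\in\mathbb R^{n\times d}$.

(b) There is $c_0$ with $Ac_0<0$.

(c) $\ker A\cap\ker J=\{0\}$.

Part (b) says that some direction harms all leaders. Part (c) says that every direction has a first-order effect on a payoff or on a strategy.

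Let $\sigma_{\min}$ and $\sigma_{\max}$ be the extreme values of $|Jz|$ on $\mathbb S$. Put
$$C\triangleq\{c:Ac\le0\},\qquad \beta_0\triangleq\operatorname{dist}\big(0,\operatorname{conv}(C\cap\mathbb S)\big),$$
$$K_\lambda\triangleq\{z:\operatorname{dist}(z,C)\le\lambda|Jz|\},$$
$$\ell^*\triangleq\inf\big\{\lambda\ge0:\ 0\in\operatorname{conv}(K_\lambda\cap\mathbb S)\big\}\in[0,\infty]. \tag{3}$$
Let $W_r\subseteq W$ be the closed ball of radius $r$ about $\bar w$. The phrase "on $W_r$" means that $W$ is replaced by $W_r$ in all definitions.

**Theorem 4.** Let Assumption 2 hold and let $\ell\sigma_{\max}<1$.

(a) If $\ell<\ell^*$, there is $r>0$ such that every $\ell$-map on $W_r$ has a Lipschitz stable strong equilibrium.

(b) If $\ell>\ell^*$, then on every $W_r$ some $\ell$-map with at most $d+1$ scenarios has no weak equilibrium.

(c) If $\operatorname{rank}A=d$, then $\beta_0>0$ and
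$$\beta_0/\sigma_{\max}\le\ell^*\le\beta_0/\sigma_{\min},$$
with $\beta_0/0=\infty$. If moreover $\ell\sigma_{\max}<\beta_0/(1+\beta_0)$, then Theorem 3(b) applies on $W_r$ for small $r$.

(d) If $\operatorname{rank}A<d$, then $\ell^*=0$, and two scenarios suffice in (b). On every $W_r$ there is also a convex-valued $\ell$-map with no stable equilibrium. There is another for which every best-response sequence from a certain starting point alternates between two distinct points.

In particular, under Assumption 2, a positive threshold requires at least as many leaders as uncertain parameters.

### 4.2. Proof of Theorem 1

The idea comes from pursuit games. Think of $x$ as a pursuer and of $w\in\mathcal W(x)$ as an evader that moves at most $\ell$ times as fast. Capture means $x=\xi(w)$, and (1) says that capture is possible within an analogue of the Apollonius disc [14]. Our proof is variational and uses the quadratic inequality behind Kirszbraun's extension theorem [15].

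For $z\in W$, let
$$g_z(x,w)\triangleq\ell^2|\xi(z)-x|^2-|z-w|^2 .$$
Observe that
$$g_w(x,w)\le0\iff x=\xi(w). \tag{4}$$
For a finite Borel measure $\nu$ with support $W$, define the $C^1$ function
$$\Psi_\nu(x,w)\triangleq\int_W\big(g_z(x,w)\big)_+^2\,d\nu(z).$$

**Lemma 2.** Let $\ell\gamma\le1$ and let $\mathcal W$ be an $\ell$-map. Every local minimizer $(x,w)$ of $\Psi_\nu$ on $\operatorname{graph}\mathcal W$ satisfies $x=\xi(w)$.

The proof is in the Appendix.

*Proof of Theorem 1.* Fix $x_0\in X$ and $v\in\mathcal W(x_0)$. The set
$$Q\triangleq\{z\in W:g_z(x_0,v)\ge0\}=\{z\in W:v\in\mathcal B(z,x_0)\}$$
is compact and contains $v$. We must show that it meets $\Phi(\mathcal W)$.

Fix a finite measure $\nu$ with support $W$. For $k\ge1$, let $\nu_k$ equal $\nu$ on $Q$ and $k\nu$ on $W\setminus Q$. By the definition of $Q$, the number $M=\Psi_{\nu_k}(x_0,v)$ does not depend on $k$.

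Given $\delta>0$, let $(x_k,w_k)$ minimize $\Psi_{\nu_k}$ on the compact set
$$\{(x,w)\in\operatorname{graph}\mathcal W:\ \operatorname{dist}(w,Q)\le\delta\},$$
which contains $(x_0,v)$.

If $\operatorname{dist}(w_k,Q)<\delta$ for some $k$, then $(x_k,w_k)$ is a local minimizer on the whole graph. By Lemma 2, $w_k$ is consistent.

Otherwise, a subsequence converges to a point $(x,w)$ of the graph with $\operatorname{dist}(w,Q)=\delta$. Minimality gives
$$\int_{W\setminus Q}\big(g_z(x_k,w_k)\big)_+^2\,d\nu(z)\le M/k,$$
so this integral vanishes at $(x,w)$. The set $W\setminus Q$ is open in $W$ and $\nu$ has full support. Hence $g_z(x,w)\le0$ for all $z\in W\setminus Q$. Taking $z=w$ and using (4), we see that $w$ is consistent.

In both cases there is a consistent point within $\delta$ of $Q$. Since $\delta$ is arbitrary and both sets are compact, they intersect. ∎

### 4.3. Proof of Theorem 2

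We use two elementary facts about $\mathcal B$.

**Lemma 3.** (a) If $v\in\mathcal B(z,x_0)$, then $\mathcal B(z,\cdot)$ has an $\ell$-Lipschitz selection $\omega$ with $\omega(x_0)=v$.

(b) If $\ell\gamma<1$, then $u\in\mathcal B(z,\xi(u))$ if and only if $u=z$.

*Proof.* For (a), let $\omega(x)$ be the point of the segment $[z,v]\subseteq W$ at distance $\min\{\ell|x-\xi(z)|,|v-z|\}$ from $z$. For (b), the membership implies $|u-z|\le\ell\gamma|u-z|$, and the converse is clear. ∎

Theorem 1 has the following immediate consequence.

$(\ast)$ If $u\in\Phi(\mathcal W)$ is not a strong equilibrium, some point of $\Phi(\mathcal W)$ threatens it. If it is not a weak equilibrium, some point of $\Phi(\mathcal W)$ strictly threatens it.

*Proof of Theorem 2.*

***Assertion (a):*** The implication $1\Rightarrow2$ is trivial.

For $2\Rightarrow3$, suppose a cycle exists. Choose $v_j\in\mathcal B(u_j,\xi(u_{j-1}))$ strictly undercutting $u_{j-1}$. By Lemma 3(a), $\mathcal B(u_j,\cdot)$ has an $\ell$-Lipschitz selection $\omega_j$ with $\omega_j(\xi(u_{j-1}))=v_j$. Let $\mathcal W=\{\omega_1,\dots,\omega_k\}$. By Lemma 3(b), every consistent point equals some $u_{j-1}$. That point is strictly undercut by $v_j\in\mathcal W(\xi(u_{j-1}))$. So $\mathcal W$ has no weak equilibrium.

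For $3\Rightarrow1$, we combine $(\ast)$ with the covering argument of [9, 10]. Let $U_z$ be the set of points strictly threatened by $z$. It is open in $W$. Indeed, let $v\in\mathcal B(z,\xi(u))$ strictly undercut $u$, and take the selection $\omega$ of Lemma 3(a) with $\omega(\xi(u))=v$. By continuity, $\omega(\xi(u'))$ strictly undercuts $u'$ for all $u'$ near $u$.

If an $\ell$-map $\mathcal W$ has no weak equilibrium, then by $(\ast)$ the sets $U_z$, $z\in\Phi(\mathcal W)$, cover the non-empty compact set $\Phi(\mathcal W)$. Take a finite subcover, indexed by $z_1,\dots,z_m$. Each $z_i$ is strictly threatened by some $z_j$, so there is a cycle.

***Assertion (b):*** Sufficiency follows from $(\ast)$ with $Z=\Phi(\mathcal W)$.

For necessity, let $Z\subseteq W$ be non-empty and compact, and put $\mathcal W_Z(x)=\bigcup_{z\in Z}\mathcal B(z,x)$. These sets are non-empty and compact. By Lemma 3, $\mathcal W_Z$ is an $\ell$-map with $\Phi(\mathcal W_Z)=Z$. Its strong equilibria are exactly the points of $Z$ threatened by no point of $Z$. ∎

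### 4.4. Proof of Theorem 3

The next lemma combines $(\ast)$ with the cone argument of [11]. It is proved in the Appendix.

**Lemma 4.** Let $q=\ell\gamma<1$, $|e|=1$ and $\eta>0$. Suppose that
$$z\text{ threatens }u\ \Longrightarrow\ \langle e,z-u\rangle\le-\eta|z-u|. \tag{5}$$
Then, for every $\ell$-map $\mathcal W$, each minimizer of $\langle e,\cdot\rangle$ on $\Phi(\mathcal W)$ is a strong equilibrium. It is Lipschitz stable with constant $(1+2/\eta)/(1-q)$.

*Proof of Theorem 3.*

***Assertion (a):*** Let $z$ threaten $u$ through $v$. Put $h=z-u\ne0$ and $c=v-u$. Then $|h-c|\le q|h|$, and $\langle e,c\rangle\le-\beta|c|$ by Condition 1. Lemma 1 gives (5), so Lemma 4 applies.

***Assertion (b):*** Write $x^k=\xi(w^k)$. Suppose that $v\in\mathcal W(x^k)$ satisfies $F(x^k,v)\lneq F(x^k,w^{k+1})$. By Condition 1, replacing $w^{k+1}$ with $v$ lowers the objective of (2) by at least $(\beta-\rho)|v-w^{k+1}|>0$. This is impossible, so $(w^k)$ is a best-response sequence.

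Let $s_k=|w^{k+1}-w^k|$ and $V_k=\langle e,w^{k+1}\rangle+\rho s_k$. For $k\ge1$ we have $w^k\in\mathcal W(x^{k-1})$, so $\mathcal W(x^k)$ contains a point within $qs_{k-1}$ of $w^k$. Testing (2) with that point gives
$$V_k\le\langle e,w^k\rangle+(1+\rho)qs_{k-1}=V_{k-1}-\big(\rho-(1+\rho)q\big)s_{k-1}.$$
The coefficient $\rho-(1+\rho)q$ is positive, and $V_k$ is bounded below. Thus $\sum_ks_k<\infty$, and $w^k$ converges to a consistent point $w^*$.

Every $v\in\mathcal W(\xi(w^*))$ is a limit of points $v^k\in\mathcal W(x^k)$. Passing to the limit in (2) yields
$$\langle e,w^*\rangle\le\langle e,v\rangle+\rho|v-w^*|.$$
Since $\rho<\beta$, Condition 1 shows that $v$ does not undercut $w^*$. ∎

### 4.5. Proof of Theorem 4

By Assumption 2(a), as $r\to0$ and uniformly in $u,v\in W_r$ and $x\in\xi(W_r)$,
$$\begin{aligned}F(x,v)-F(x,u)&=A(v-u)+o(|v-u|),\\ \xi(v)-\xi(u)&=J(v-u)+o(|v-u|).\end{aligned} \tag{6}$$
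On a small ball we may therefore take $\gamma$ arbitrarily close to $\sigma_{\max}$. In particular, we may assume $\ell\gamma<1$.

The convex counterexamples come from the following lemma, proved in the Appendix.

**Lemma 5.** Let Assumption 2 hold, let $h\in\ker A$ be a unit vector, and fix $W_r$. For small $t>0$, put $p(s)=\bar w+tsh$. To each $1$-Lipschitz function $\psi:[-1,1]\to[-1,1]$ one can assign a convex-valued $\ell$-map $\mathcal W_\psi$ on $W_r$ with the following properties.

(a) $\mathcal W_\psi$ depends continuously on $\psi$ in the uniform distances.

(b) Its weak equilibria are exactly the points $p(s)$ with $\psi(s)=s$.

(c) In a best-response sequence, $w^k=p(s)$ forces $w^{k+1}=p(\psi(s))$.

*Proof of Theorem 4.*

***Assertion (a):*** The compact set $\operatorname{conv}(K_\ell\cap\mathbb S)$ does not contain $0$. By separation, there are a unit vector $e$ and $\eta>0$ such that $\langle e,z\rangle\le-2\eta|z|$ on $K_\ell$. By Lemma 4, it suffices to prove (5) on $W_r$ for small $r$.

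Suppose this fails. Then there are $u_k,z_k,v_k\to\bar w$ such that $z_k$ threatens $u_k$ through $v_k$ and
$$\langle e,z_k-u_k\rangle>-\eta s_k,\qquad s_k\triangleq|z_k-u_k|>0.$$
Since $|v_k-z_k|\le\ell\gamma s_k$, along a subsequence $(z_k-u_k)/s_k\to z\in\mathbb S$ and $(v_k-u_k)/s_k\to c$. By (6), $Ac\le0$ and $|z-c|\le\ell|Jz|$. Hence $z\in K_\ell$ while $\langle e,z\rangle\ge-\eta$, a contradiction.

***Assertion (b):*** By (3) and Carathéodory's theorem, there are $\lambda<\ell$ and non-zero vectors $z_1,\dots,z_k\in K_\lambda$ with $k\le d+1$ and $\sum_jz_j=0$.

Not all $Jz_j$ vanish. Otherwise $Az_j\le0$ for all $j$, and the zero sum would force $Az_j=0$, contrary to Assumption 2(c). Say $Jz_1\ne0$.

For small $\epsilon>0$, put $z_1'=z_1-(k-1)\epsilon c_0$ and $z_j'=z_j+\epsilon c_0$ for $j\ge2$. These vectors still sum to zero. We choose $c_j$ with $Ac_j<0$ as follows.

- If $Jz_j=0$, then $z_j\in C$, and we take $c_j=z_j'$.
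- If $Jz_j\neq0$, then $\operatorname{dist}(z'_j,C)<\ell|Jz'_j|$ for small $\epsilon$. The set $\{c:Ac<0\}$ is dense in $C$, so we can require $|z_j'-c_j|<\ell|Jz_j'|$.

Put $u_j=\bar w+t(z'_1+\dots+z'_j)$ and $v_j=u_{j-1}+tc_j$. By (6), for small $t>0$ the point $v_j$ lies in $\mathcal B(u_j,\xi(u_{j-1}))$ and strictly undercuts $u_{j-1}$. We have a cycle of length $k$ in an arbitrarily small ball, and Theorem 2(a) applies on that ball.

***Assertion (c):*** If a convex combination of points of $C\cap\mathbb S$ were zero, each point with positive weight would lie in $\ker A=\{0\}$. Hence $\beta_0>0$. Let $m$ be the point of least norm in $\operatorname{conv}(C\cap\mathbb S)$, and put $e=-m/\beta_0$. Then
$$\langle e,c\rangle\le-\beta_0|c|\qquad\forall c\in C. \tag{7}$$
If $\lambda\sigma_{\max}<\beta_0$, Lemma 1 shows that $\langle e,\cdot\rangle<0$ on $K_\lambda\cap\mathbb S$. This proves the lower bound on $\ell^*$.

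For the upper bound, assume $\sigma_{\min}>0$. If $\beta_0=1$, then $K_{1/\sigma_{\min}}=\mathbb R^d$ and we are done. Otherwise write $m=\sum_j\mu_jc_j$ as a convex combination, with $\mu_j>0$ and $c_j\in C\cap\mathbb S$. By (7), $\langle m,c_j\rangle\ge\beta_0^2$, and averaging forces equality. The vectors $z_j=c_j-m$ then satisfy
$$\sum_j\mu_jz_j=0,\qquad |z_j|^2=1-\beta_0^2>0,\qquad |z_j-(1-\beta_0^2)c_j|=\beta_0|z_j|.$$
They belong to $K_{\beta_0/\sigma_{\min}}$, which proves the upper bound.

Finally, for each $\beta\in(0,\beta_0)$, Condition 1 holds on $W_r$ for small $r$. If not, (6) would give a limit direction $c\in C\cap\mathbb S$ with $\langle e,c\rangle\ge-\beta$, contrary to (7). Taking $\beta$ close to $\beta_0$ and $\gamma$ close to $\sigma_{\max}$ gives the last claim.

***Assertion (d):*** Let $h\in\ker A$ be a unit vector. Then $\pm h\in K_0$. So $\ell^*=0$, and the proof of (b) applies with $k=2$.

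Now use Lemma 5. The identity is a uniform limit of the functions $s\mapsto(1-\epsilon)s+\epsilon$, and also of the functions $s\mapsto(1-\epsilon)s-\epsilon$. Their only fixed points are $1$ and $-1$, respectively. A stable equilibrium of $\mathcal W_{\rm id}$ would thus equal both $p(1)$ and $p(-1)$, so none exists.

For $\psi(s)=-s$, every best-response sequence from $p(1)$ alternates between $p(1)$ and $p(-1)$. ∎

## 5. An Illustrative Example

Consider $n\ge2$ leaders with outputs $x_i\in[1,3]$ and one follower with output $y\in[0,2n]$. The price is $P=8n-2(y+\sum_jx_j)$. The follower maximizes $Py$, so $y=2n-\frac12\sum_jx_j$. Leader $i$ has unit cost $2n-2-w_i$, and $W$ is the unit ball of $\mathbb R^n$. Then
$$F_i(x,w)=\Big(2n+2+w_i-\sum_jx_j\Big)x_i .$$
The frozen game is strongly monotone, and its first-order conditions give
$$\xi(w)=2\cdot\mathbf 1+Jw,\qquad J=(I+\mathbf 1\mathbf 1^{\mathsf T})^{-1}.$$
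Here $\gamma=1$, and $J$ is the identity on $\mathbf 1^\perp$. For convex-valued $\mathcal W$, the theorem of [1], applied to the reduced payoffs, gives a strong equilibrium for every $\ell$. Without convexity there is a threshold.

**Corollary 1.** In this market, every $\ell$-map has a strong equilibrium if and only if $\ell<1/\sqrt n$. Every $\ell$-map has a weak equilibrium if and only if $\ell\le1/\sqrt n$.

*Proof.* A point $v$ undercuts $u$ exactly when $v\lneq u$, and strictly undercuts it exactly when $v<u$. Condition 1 holds with $e=\mathbf 1/\sqrt n$ and $\beta=1/\sqrt n$, so Theorem 3(a) covers $\ell<1/\sqrt n$.

Let $\ell=1/\sqrt n$. If $c<0$, then $\langle e,c\rangle<-|c|/\sqrt n$. By Lemma 1, $\langle e,z\rangle<\langle e,u\rangle$ whenever $z$ strictly threatens $u$. There is thus no cycle, and Theorem 2(a) gives weak equilibria.

For the converses, let $\mathbf e_j$ be the coordinate vectors and let $t>0$ be small. Put $u_0=0$ and
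$$u_j=u_{j-1}+t(\mathbf 1-n\mathbf e_j),\qquad v_j=u_{j-1}-t(n-1)\mathbf e_j,\qquad j=1,\dots,n.$$
Then $u_n=u_0$, $v_j\lneq u_{j-1}$, and
$$|u_j-v_j|=t\sqrt{n-1},\qquad|\xi(u_j)-\xi(u_{j-1})|=t\sqrt{n(n-1)} .$$
At $\ell=1/\sqrt n$, each $u_j$ threatens $u_{j-1}$. By Theorem 2(b), some $\ell$-map has no strong equilibrium.

For $1/\sqrt n<\ell<1$, replacing $v_j$ by $v_j-\epsilon\mathbf 1$ with small $\epsilon>0$ makes the threats strict. By Theorem 2(a), some $\ell$-map has no weak equilibrium. The same maps serve for all larger $\ell$. ∎

For $n=2$, the transition can be seen directly. Let $t=1/4$, and let $s(x)$ be the projection of $(x_1-x_2)/2$ onto $[-t,t]$. For $0<\kappa<\sqrt2$, consider the two scenarios
$$\omega_1(x)=\big(t-\kappa(t-s(x)),\,-t\big),\qquad\omega_2(x)=\big(-t,\ t-\kappa(t+s(x))\big).$$
They form an $\ell$-map with $\ell=\kappa/\sqrt2$, whose consistent points are $(t,-t)$ and $(-t,t)$. At the first point, the competing scenario equals $(-t,(1-2\kappa)t)$. The second point is symmetric. This gives:

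| Decision dependence | Equilibria |
|---|---|
| $0<\ell<1/\sqrt2$ | both points are strong equilibria |
| $\ell=1/\sqrt2$ | both are weak equilibria, neither is strong |
| $1/\sqrt2<\ell<1$ | none |

For every such $\kappa$, the competing scenario has a strictly smaller value of $F_1+F_2$ at both consistent points. Minimizing the sum of the payoffs, as in the existence proof of [1], therefore finds neither equilibrium.

## 6. Conclusion

For N-S-N games with a unique follower reaction and a unique, Lipschitz frozen equilibrium, we have characterized when all compact-valued $\ell$-Lipschitz uncertainty maps admit an equilibrium, in the regime $\ell\gamma<1$. Finite cycles of scenarios are the only obstruction to weak equilibria. For smooth nondegenerate games with small uncertainty, the threshold is given by (3), and it is positive exactly when the leaders' payoff gradients span the uncertainty space.

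We do not know whether the convergence bound $\beta/(1+\beta)$ in Theorem 3(b) is optimal. Set-valued follower reactions and a criterion for $\ell\gamma\ge1$ are not treated here.

## 7. Appendix: Proofs of Lemmas 2, 4 and 5

*Proof of Lemma 2.* At the local minimizer $(x,w)$, put
$$a_z=\ell(\xi(z)-x),\qquad b_z=z-w,\qquad g_z=|a_z|^2-|b_z|^2 .$$
Since $\ell\gamma\le1$, we have $|a_z-a_{z'}|\le|b_z-b_{z'}|$. Expanding the squares gives
$$\langle a_z,a_{z'}\rangle-\langle b_z,b_{z'}\rangle\ge\tfrac12(g_z+g_{z'}). \tag{8}$$

Suppose that $\Psi_\nu(x,w)>0$. Let $d\mu=(g_z)_+\,d\nu$, $a=\int a_z\,d\mu$ and $b=\int b_z\,d\mu$. Integrating (8) against $\mu\otimes\mu$ yields
$$|a|^2-|b|^2\ge\mu(W)\,\Psi_\nu(x,w)>0 .$$
The gradients at $(x,w)$ are $\nabla_x\Psi_\nu=-4\ell a$ and $\nabla_w\Psi_\nu=4b$.

For $0<t\le1/\mu(W)$, convexity of $X$ gives
$$x_t\triangleq x+ta/\ell=x+t\int(\xi(z)-x)\,d\mu(z)\in X .$$
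As $\mathcal W$ is an $\ell$-map, there is $w_t\in\mathcal W(x_t)$ with $|w_t-w|\le t|a|$. Therefore
$$\Psi_\nu(x_t,w_t)-\Psi_\nu(x,w)\le-4t|a|\,(|a|-|b|)+o(t).$$
This is negative for small $t$, contradicting local minimality.

So $\Psi_\nu(x,w)=0$. Since $\nu$ has full support, $g_z\le0$ for all $z\in W$. Now (4) gives $x=\xi(w)$. ∎

*Proof of Lemma 4.* Let $w^*$ minimize $\langle e,\cdot\rangle$ on $\Phi=\Phi(\mathcal W)$. By (5), no point of $\Phi$ threatens $w^*$. By $(\ast)$, it is a strong equilibrium.

Let $\mathcal W'$ be another $\ell$-map. Put $\Phi'=\Phi(\mathcal W')$, $\epsilon=D(\mathcal W,\mathcal W')$ and $\delta=\epsilon/(1-q)$. For $u\in\Phi$, choose $v\in\mathcal W'(\xi(u))$ with $|v-u|\le\epsilon$. Theorem 1 gives $z\in\Phi'$ with $|z-v|\le q|z-u|$, so $|z-u|\le\delta$. By symmetry, $d_H(\Phi,\Phi')\le\delta$, which is Lim's estimate [8].

Choose $z_0\in\Phi'$ with $|z_0-w^*|\le\delta$. Let $w'$ minimize $\langle e,\cdot\rangle$ on the non-empty compact set
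$$Z=\{z\in\Phi':\ \langle e,z-z_0\rangle\le-\eta|z-z_0|\}.$$
If some $z\in\Phi'$ threatened $w'$, then (5) and the triangle inequality would give $z\in Z$ and $\langle e,z\rangle<\langle e,w'\rangle$. This is impossible, so by $(\ast)$ the point $w'$ is a strong equilibrium of $\mathcal W'$.

Since $w'$ is within $\delta$ of $\Phi$, we have $\langle e,w'\rangle\ge\langle e,w^*\rangle-\delta$. Thus
$$\eta|w'-z_0|\le\langle e,z_0-w'\rangle\le2\delta ,$$
and $|w'-w^*|\le(1+2/\eta)\delta$. ∎

*Proof of Lemma 5.* Assumption 2(c) gives $Jh\ne0$. Put $b=-c_0/|c_0|$, so that $Ab>0$, and put $\tau=\ell|Jh|$. For $s\in[-1,1]$, define the triangle
$$T(s)=\bar w+t\operatorname{conv}\{sh,\ 3h+\tau b,\ -3h+\tau b\}.$$
It has apex $p(s)$ and lies in $W_{r'}$, where $r'=t(3+\tau)\le r$ for small $t$.

Let $s'>s$. The edge of $T(s)$ from $p(s)$ to $\bar w+t(3h+\tau b)$ contains the point $p(s')+t\tau\frac{s'-s}{3-s}\,b$. The case $s'<s$ is symmetric. The other two vertices do not depend on $s$, so by convexity
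$$d_H(T(s),T(s'))\le\tfrac12t\tau|s-s'|. \tag{9}$$

Both edge directions at the apex satisfy $A\big((\pm3-s)h+\tau b\big)=\tau Ab>0$. By (6), for small $t$,
$$F(x,p(s))<F(x,w)\qquad\forall s\in[-1,1],\ x\in\xi(W_{r'}),\ w\in T(s)\setminus\{p(s)\}. \tag{10}$$

For small $t$, the function $\varphi(s)=\langle Jh,\xi(p(s))\rangle$ has derivative at least $t|Jh|^2/2$ on $[-1,1]$. Define $\pi(x)$ by projecting $\langle Jh,x\rangle$ onto the range of $\varphi$ and applying $\varphi^{-1}$. Then $\pi:X\to[-1,1]$ is $2/(t|Jh|)$-Lipschitz, and $\pi(\xi(p(s)))=s$.

Set $\mathcal W_\psi(x)=T(\psi(\pi(x)))$. By (9), this map is Lipschitz with constant $\tau/|Jh|=\ell$, and (a) holds. By (10), for $x\in\xi(W_{r'})$ the only weak Pareto minimizer of $F(x,\cdot)$ on $\mathcal W_\psi(x)$ is $p(\psi(\pi(x)))$. This gives (c). Every consistent point lies in $W_{r'}$, so it also gives (b). ∎
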